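# Influence Functions Beyond the Linear Denoiser: Sharp Large-Sample Constants and Counterexamples on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

For a linear denoiser on isotropic Gaussian data, Bombari [1] proved that the excess Kullback–Leibler divergence $\mathcal D$ lies between a constant multiple of the leave-one-out influence density $\mathcal I$ and $\mathcal I$ itself. She proposed random features as the next test. We keep her data and add to the optimal Gaussian denoiser a ridge-trained combination of arbitrary smooth features. The sampler has a noise parameter $\eta$, with $\eta=0$ for the probability flow ODE and $\eta=1$ for DDPM.

For fixed dimension and features, and sample size $n\to\infty$, we prove two results.

- If the sampler runs to zero noise, we find the best constant in $\mathcal D\le C\,\mathcal I$ for every $\eta$. The inequality $\mathcal D\le\mathcal I$ holds for all features exactly when $\eta+1/\eta\le12+4\sqrt6$. No sampler admits both bounds uniformly over features.
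- If the sampler stops at a noise level $\sigma^2>0$, as in the linear theory, the influence can be negative under every sampler. This happens for random features with a suitable activation. Evaluating the influence at noised training points restores an upper bound for $\eta>0$.

Finally, in the thermodynamic limit $n\asymp d$, we construct $n$-dependent features for which the ODE sampler has $\mathcal I\to0$ and convergence overlap $q\to1$, while $\mathcal D\to\infty$.

## Contents

1. Introduction
2. Influence Functions
3. Bounds on $\mathcal D$
4. Counterexamples and the Order Parameter $q$
5. Conclusion

Bibliography

Appendix A. Gaussian Calculus

# Chapter 1. Introduction

Suppose a generative model is trained twice on an album of photographs, once with a given picture and once without it. We expect the first model to find that picture more likely. If the difference is small for every picture, we also expect that the model has learned little that is peculiar to the album. Bombari [1] made this precise for linear models. This paper asks how far it remains true when the denoiser is non-linear.

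## 1.1 The Forward Process and the Denoiser

The data $x_1,\dots,x_n$ are i.i.d. with law $\mu=\mathcal N(0,\mathbb I_d)$. We rescale the forward process to unit variance, so that its transition operator is
$$P_tf(x)=\mathbb E f(e^{-t}x+v_tz),\qquad v_t=\sqrt{1-e^{-2t}},\quad z\sim\mu .$$
For a vector field $u$, write $\delta u=x\cdot u-\operatorname{div}u$. Appendix A lists the standard facts we use about these operators.

A **feature map** is a $C^3$ function $\Phi:\mathbb R^d\to\mathbb R^{d\times p}$ whose derivatives of orders one to three are bounded. Its columns are the features $\phi_a$. Put
$$\psi=(\delta\phi_a)_{a\le p},\qquad G=\mathbb E_\mu[\Phi^\top\Phi].$$
We assume $\psi\not\equiv0$, since otherwise training has no effect.

Fix a final noise level $\sigma\ge0$ and a ridge parameter $\lambda>0$, and set
$$r=e^{-t_0}=(1+\sigma^2)^{-1/2}.$$
At forward time $t+t_0$ the score is modelled by
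$$s_t(y)=-y+u_t(y),\qquad u_t=\Phi\,\theta_t .$$
For each $t$, the readout $\theta_t$ minimizes the denoising loss
$$\frac1n\sum_i\mathbb E_z\big|s_t(e^{-t-t_0}x_i+v_{t+t_0}z)+z/v_{t+t_0}\big|^2+\lambda|\theta_t|^2 .$$
Gaussian integration by parts gives the minimizer
$$\hat\theta_t=(\hat G_t+\lambda)^{-1}\hat b_t,\qquad \hat b_t=\frac1n\sum_iP_{t+t_0}\psi(x_i),\qquad \hat G_t=\frac1n\sum_iP_{t+t_0}(\Phi^\top\Phi)(x_i).\tag{1.1}$$
This formula also defines $\hat\theta_0$ when $\sigma=0$.

## 1.2 Sampling, Divergence and Influence

Let $\eta\ge0$ and $\kappa=1+\eta$. The sampler starts from $Y_0\sim\mu$, follows
$$dY_t=\big(-\eta Y_t+\kappa\,u_{T-t}(Y_t)\big)\,dt+\sqrt{2\eta}\,dB_t,\qquad 0\le t\le T,\tag{1.2}$$
and outputs $Y_T/r$. We denote the output density by $\hat p$. In all limits, the horizon $T=T_n$ is any sequence tending to infinity.

With infinite data $\theta=0$, and the output law is $\mathcal N(0,(1+\sigma^2)\mathbb I_d)$. Following [1, 3], define
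$$\mathcal D=\frac1d\,\mathbb E\,d_{\rm KL}\big[\hat p\,\big\|\,\mathcal N(0,(1+\sigma^2)\mathbb I_d)\big],\qquad \mathcal I=\frac1{nd}\sum_i\log\frac{\hat p(x_i)}{\hat p_{(-i)}(x_i)},$$
where $\hat p_{(-i)}$ is trained without $x_i$.

The **noised influence** $\mathcal I^+$ is defined in the same way, with both densities evaluated at $x_i+\sigma z_i$ for fresh independent $z_i\sim\mu$. When $\sigma=0$ we have $\mathcal I^+=\mathcal I$.

Taking all linear features, $\lambda=0$ and $T\to\infty$ gives $\hat p=\mathcal N(0,\frac1n\sum_i x_ix_i^\top+\sigma^2\mathbb I_d)$ for every $\eta$. This is the model of [1], in which the choice of sampler plays no role.

## 1.3 Generalization in the Literature

Kadkhodaie, Guth, Simoncelli and Mallat [2] tested generalization by comparing two models trained on disjoint data and run from the same seed. Maillard and Goldt [3] formalized the test as the overlap $q$, the expected absolute cosine between the two outputs, and related it to $\mathcal D$ for linear models. In the same setting, Bombari [1] proved
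$$c(\sigma^2)\,\mathcal I\le\mathcal D\le\mathcal I,\qquad c(\sigma^2)>0,$$
in the thermodynamic limit, and left non-linear denoisers open.

Random-feature and lazily trained denoisers are analysed in [4–6], and high-dimensional leave-one-out influences for convex M-estimators in [7]. We know of no earlier comparison of $\mathcal D$ with $\mathcal I$ for feature denoisers.

Several ideas used below have earlier sources.

- Trace formulas for the gap between training and held-out likelihood go back to Stone [8] and to Konishi and Kitagawa [9].
- Score matching can be far less efficient than maximum likelihood, as shown by Koehler, Heckett and Risteski [10].
- Cao, Chen, Luo and Zhou [11] expand the KL divergence in a given score error for samplers with variable noise. Hurault, Terris, Moreau and Peyré [12] study trained linear scores on Gaussian data.
- Small oscillating score errors can spoil the ODE sampler [13]. In Section 4.2 such an error is produced by training and goes undetected by the influence.

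## 1.4 Contribution

For fixed $d$, $\lambda$ and $\Phi$, the divergence and both influences are $O(1/n)$. We compute their leading coefficients in Chapter 2. The table gives the smallest constant that bounds the divergence by the influence, in this limit, for all feature maps.

| | ODE ($\eta=0$) | Stochastic sampler ($\eta>0$) |
|---|---|---|
| $\sigma=0$, using $\mathcal I$ | none | $C(\eta)$ |
| $\sigma>0$, using $\mathcal I$ | none | none |
| $\sigma>0$, using $\mathcal I^+$ | none | at most $\frac{(1+\eta)^2}{8\eta}$, with equality for $\eta\le1$ |

Here
$$C(\eta)=\begin{cases}\dfrac12,&2-\sqrt3\le\eta\le2+\sqrt3,\\[2mm]\dfrac14+\dfrac{(1+\eta^2)^2}{32\,\eta(1-\eta)^2},&\text{otherwise.}\end{cases}\tag{1.3}$$

Chapter 3 proves the first and third rows. It also shows that the reverse bound fails for $\sigma=0$ and every $\eta>0$. Chapter 4 proves the second row and constructs the example in the thermodynamic limit.

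# Chapter 2. Influence Functions

In this chapter, constants may depend on $d,\Phi,\eta,\sigma,\lambda$, but not on $n$ or $T$.

## 2.1 The Generated Density

We first express the density through a path identity of the kind used in non-equilibrium statistical mechanics [14]. For a continuous readout $\theta:[0,T]\to\mathbb R^p$, define
$$dZ_t=-\big(\eta Z_t+\kappa u_t(Z_t)\big)\,dt+\sqrt{2\eta}\,dB_t,\qquad S=\kappa\int_0^T\theta_t\cdot\psi(Z_t)\,dt .$$

**Lemma 2.1.1.** *The law of $(Y_{T-t})_{t\le T}$ has density $e^S$ with respect to the law of $Z$ started from $\mu$. In particular, the density of $Y_T$ with respect to $\mu$ is*
$$f_\theta(y)=\mathbb E[e^S\mid Z_0=y].\tag{2.1}$$

*Proof.* For $\eta=0$ this is the change of variables formula along the flow.

For $\eta>0$, let $X$ be the stationary solution of $dX=-\eta X\,dt+\sqrt{2\eta}\,dB$. By Girsanov's theorem, adding a drift $b_t$ of linear growth multiplies its path law by
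$$\exp\Big\{\frac1{2\eta}\int b_t(X_t)\circ dX_t+\frac12\int\delta b_t(X_t)\,dt-\frac1{4\eta}\int|b_t(X_t)|^2dt\Big\},$$
where the first integral is a Stratonovich integral. Apply this to $Y$ with $b_t=\kappa u_{T-t}$, and to $Z$ with $b_t=-\kappa u_t$.

Time reversal preserves the law of $X$ and changes the sign of the Stratonovich integral. The first and third terms are therefore the same for the reversed $Y$ and for $Z$. The middle terms differ by $\kappa\int\delta u_t=S$. ∎

We always use the version (2.1) of the density. It is continuous in $y$ in every case where we evaluate it at a point, by dominated convergence.

## 2.2 Expansion in the Readout

Define
$$\|\theta\|^2=\int_0^Te^t|\theta_t|^2dt,\qquad L\theta(y)=\kappa\int_0^T\theta_t\cdot P_{\eta t}\psi(y)\,dt .$$
Let $D$ denote differentiation in $\theta$ along directions of unit norm.

**Lemma 2.2.1.** *We have $f_0=1$ and $Df_0=L$. There is $\varepsilon_0>0$ such that, for $\|\theta\|\le\varepsilon_0$ and $k=0,1,2$,*
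$$|D^kf_\theta(y)|\le C(1+|y|)^4e^{C\|\theta\||y|^2},\qquad f_\theta(y)\ge e^{-C\|\theta\|(1+|y|^2)}.\tag{2.2}$$
*Moreover, for every $\theta$,*
$$\Big|d_{\rm KL}[f_\theta\mu\,\|\,\mu]-\tfrac12\|L\theta\|_{L^2(\mu)}^2\Big|\le C\|\theta\|^3e^{C\|\theta\|}.\tag{2.3}$$

*Proof.* Write $Z_t=e^{-\eta t}y+\xi_t+R_t$, where $\xi$ is the Ornstein–Uhlenbeck process started at $0$ and driven by $B$. Then
$$\dot R_t=-\eta R_t-\kappa\Phi(Z_t)\theta_t,\qquad R_0=0.$$
Put $\Xi=1+|y|+\sup_{t\ge0}e^{-t/8}|\xi_t|$. The supremum has Gaussian tails by Fernique's theorem.

We have $\int e^{t/4}|\theta_t|\,dt\le\sqrt2\,\|\theta\|$. Apply Gronwall's inequality to the equation for $R$ and to its first two derivatives in $\theta$. For $\|\theta\|\le1$ this gives
$$|R_t|+|DR_t|\le C\Xi,\qquad|D^2R_t|\le C\Xi^2 .$$
Since $|\psi|\le C(1+|x|)^2$ and $|\nabla\psi|+|\nabla^2\psi|\le C(1+|x|)$, it follows that
$$|S|\le C\|\theta\|\Xi^2,\qquad|DS|\le C\Xi^2,\qquad|D^2S|\le C\Xi^3 .$$
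Thus $|D^ke^S|\le C\Xi^4e^{C\|\theta\|\Xi^2}$. For small $\varepsilon_0$ we may differentiate (2.1) under the expectation. This gives $Df_0=L$ and the first bound in (2.2). The second follows from Jensen's inequality.

Decrease $\varepsilon_0$ so that the first bound in (2.2) lies in $L^4(\mu)$. Then $f_\theta-1=L\theta+O(\|\theta\|^2)$ in $L^4(\mu)$. For $f\ge0$,
$$\big|f\log f-(f-1)-\tfrac12(f-1)^2\big|\le|f-1|^3 .$$
Integrating proves (2.3) for $\|\theta\|\le\varepsilon_0$.

For larger $\theta$, Lemma 2.1.1 and data processing give
$$d_{\rm KL}[f_\theta\mu\,\|\,\mu]\le\kappa\int_0^T\theta_t\cdot\mathbb E\,\psi(Y_{T-t})\,dt .$$
Compare $Y$ with the solution of (1.2) at $\theta=0$. Gronwall's inequality in $L^2$ gives $\sup_t\mathbb E|Y_t|^2\le Ce^{C\|\theta\|}$. Both terms on the left of (2.3) are therefore at most $Ce^{C\|\theta\|}$, which suffices when $\|\theta\|>\varepsilon_0$. ∎

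## 2.3 Asymptotic Behaviour

Put $K=(G+\lambda)^{-1}$ and
$$a(y,x)=\kappa\int_0^\infty P_{\eta t}\psi(y)^\top K\,P_{t+t_0}\psi(x)\,dt.\tag{2.4}$$
For independent $x,z\sim\mu$, define
$$\mathsf D=\tfrac12\,\mathbb E\,a(z,x)^2,\qquad\mathsf I=\mathbb E\,a(rx,x),\qquad\mathsf I^+=\mathbb E\,a(rx+r\sigma z,x).$$

**Theorem 2.3.1.** *Fix $d,\Phi,\eta,\sigma,\lambda$ and let $n\to\infty$. Then $nd\,\mathcal D\to\mathsf D$. For all $\varepsilon,k>0$,*
$$\mathbb P\big(|nd\,\mathcal I-\mathsf I|+|nd\,\mathcal I^+-\mathsf I^+|>\varepsilon\big)=O(n^{-k}).$$

*Proof.* **The readout.** Let $\chi(x)$ be the path $t\mapsto KP_{t+t_0}\psi(x)$, and let $\bar\chi=\frac1n\sum_i\chi(x_i)$.

Apply (A.2) to the entries of $\psi$ and $\Phi^\top\Phi$, noting that $\mathbb E_\mu\psi=0$. The Marcinkiewicz–Zygmund inequality shows that $\hat b_t$ and $\hat G_t-G$ are $O(e^{-t}n^{-1/2})$ in every $L^m$.

Mark leave-one-out quantities by $(i)$. From (1.1),
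$$\hat\theta_t-\bar\chi_t=(\hat G_t+\lambda)^{-1}(G-\hat G_t)K\hat b_t,$$
$$n(\hat G_t+\lambda)\big(\hat\theta_t-\hat\theta^{(i)}_t\big)=P_{t+t_0}\psi(x_i)-\hat b^{(i)}_t-\big[P_{t+t_0}(\Phi^\top\Phi)(x_i)-\hat G_t^{(i)}\big]\hat\theta_t^{(i)}.\tag{2.5}$$
The inverse of $\hat G_t+\lambda$ has norm at most $1/\lambda$. The Hölder and Minkowski inequalities now give, in every $L^m$,
$$\|\hat\theta\|=O(n^{-1/2}),\qquad\|\hat\theta-\bar\chi\|=O(n^{-1}),\qquad\big\|\hat\theta-\hat\theta^{(i)}-\tfrac1n\chi(x_i)\big\|=O(n^{-3/2}).\tag{2.6}$$
The function $a_T(y,x):=L\chi(x)(y)$ is the integral (2.4) stopped at $T$. Hence
$$|a_T-a|\le Ce^{-T}(1+|x|^2)(1+|y|^2).$$

**The divergence.** We have $\|\hat\theta\|\le C(1+\frac1n\sum_i|x_i|^2)$. Every fixed exponential moment of $\|\hat\theta\|$ is therefore bounded for large $n$. By (2.3) and (2.6),
$$d\,\mathcal D=\tfrac12\mathbb E\|L\bar\chi\|^2_{L^2(\mu)}+O(n^{-3/2})=\frac1{2n}\mathbb E\,a_T(z,x)^2+O(n^{-3/2}).$$
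The last step uses that the $\chi(x_i)$ are independent and centred.

**The influence.** Let $y_i=rx_i$, or $y_i=r(x_i+\sigma z_i)$ in the noised case. The $i$-th summand is
$$\Delta_i=\log f_{\hat\theta}(y_i)-\log f_{\hat\theta^{(i)}}(y_i).$$
By (2.6), Markov's inequality and a union bound, the following hold for all $i$ outside an event of probability $O(n^{-k})$:
$$|x_i|,|y_i|\le\log n,\qquad\|\hat\theta\|,\|\hat\theta^{(i)}\|\le n^{-0.4},\qquad\big\|\hat\theta-\hat\theta^{(i)}-\tfrac1n\chi(x_i)\big\|\le n^{-1.4}.$$
On the ball $\|\theta\|\le n^{-0.4}$, (2.2) bounds the first two derivatives of $\log f_\theta(y_i)$ by a power of $\log n$. The mean value theorem gives
$$n\Delta_i=a_T(y_i,x_i)+O(n^{-0.3}).$$
The terms $a_T(y_i,x_i)$ are i.i.d., and each of their moments is bounded uniformly in $T$. Their average is therefore within $\varepsilon/4$ of its mean with probability $1-O(n^{-k})$. That mean tends to $\mathsf I$, or to $\mathsf I^+$ in the noised case. ∎

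**Remark 2.3.2 (Pixelwise features).** Given a feature $\phi$ in dimension one, take $\Phi(x)=\operatorname{diag}(\phi(x^1),\dots,\phi(x^d))$. Training and sampling then factor over the coordinates. So $\mathcal D$ equals its one-dimensional value, and $\mathcal I$ is an average of $d$ independent one-dimensional influences.

By a union bound, $n\mathcal D$, $n\mathcal I$ and $n\mathcal I^+$ have their one-dimensional limits whenever $d=O(n)$. Every one-dimensional example below is thus also an example in the thermodynamic limit.

## 2.4 The Spectral Form

Let $E_k$ be the projection onto Hermite polynomials of degree $k$, and let $N=\sum_kkE_k$. On centred functions, define
$$\Pi=\sum_{a,b}K_{ab}\,(N^{-1/2}\psi_a)\otimes(N^{-1/2}\psi_b),\qquad\pi_{jk}=\|E_j\Pi E_k\|^2_{\rm HS}.$$
View $\Phi$ as a map from $\mathbb R^p$ to square-integrable vector fields. Then
$$\Pi=J^*\Phi(\Phi^*\Phi+\lambda)^{-1}\Phi^*J,$$
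where $J=\nabla N^{-1/2}$ is an isometry. Hence $\Pi$ has finite rank and $0\preceq\Pi\preceq\mathbb I$.

Integrating (2.4) degree by degree shows that $a$ is the kernel of the operator with blocks
$$\frac{\kappa\sqrt{jk}}{\eta j+k}\;r^k\,E_j\Pi E_k,\qquad j,k\ge1.\tag{2.7}$$
Averaging over $z$ in the definition of $\mathsf I^+$ applies $P_{t_0}$ to the first argument of $a$. Consequently
$$\mathsf D=\frac12\sum_{j,k}\frac{\kappa^2jk}{(\eta j+k)^2}\,r^{2k}\pi_{jk},\qquad\mathsf I^+=\sum_kr^{2k}\operatorname{Tr}(E_k\Pi).\tag{2.8}$$
Both are positive, and $\mathsf I^+$ does not depend on the sampler.

As a check, take all linear features and let $\lambda\downarrow0$. Then $\Pi\to E_2$, so $2\mathsf D$ and $\mathsf I^+$ both tend to $r^4d(d+1)/2$. This matches the expansion at large $n/d$ in [1, Section 4.1.2].

**Single features.** Let $h_k$ be the orthonormal Hermite polynomials in one variable. Take a unit-norm polynomial $g$ and the single feature $\beta\,g(x^1)e_1$. Put
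$$m_k=\langle g,h_{k-1}\rangle^2,\qquad\tau=\frac{\beta^2}{\beta^2+\lambda}.$$
Since $\delta h_{k-1}=\sqrt k\,h_k$,
$$\pi_{jk}=\tau^2m_jm_k,\qquad\operatorname{Tr}(E_k\Pi)=\tau m_k.\tag{2.9}$$
Every finitely supported probability vector $(m_k)$ and every $\tau\in(0,1)$ can be obtained.

Polynomials need not have bounded derivatives, but their smooth cut-offs do. As the cut-off is removed, $G$ converges and $\psi$ converges in $L^2(\mu)$. The quantities $\mathsf D,\mathsf I,\mathsf I^+$ then converge uniformly in $\eta$, by (2.4) and the bounds
$$\|P_t\psi\|_2\le e^{-t}\|\psi\|_2,\qquad\|f(r\,\cdot)\|_2\le r^{-d/2}\|f\|_2 .$$
We may therefore use polynomials to construct examples.

# Chapter 3. Bounds on $\mathcal D$

## 3.1 The Sharp Constant

**Theorem 3.1.1.** *Let $\sigma=0$. For every $d\ge1$, $\lambda>0$ and $\eta>0$,*
$$\sup_\Phi\frac{\mathsf D}{\mathsf I}=C(\eta),$$
*with $C(\eta)$ as in (1.3). For $\eta=0$ the supremum is infinite. In particular, $\mathsf D\le\mathsf I$ for all feature maps if and only if*
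$$\eta+1/\eta\le12+4\sqrt6 .$$

This range is approximately $0.046\le\eta\le21.75$.

For $\eta>0$, put $c=(\eta+\eta^{-1})/2$. Since $\pi_{jk}=\pi_{kj}$, symmetrizing (2.8) gives
$$2\mathsf D=\sum_{j,k}w\Big(\log\frac jk\Big)\pi_{jk},\qquad w(x)=\frac{(1+c)(1+c\cosh x)}{(c+\cosh x)^2}.\tag{3.1}$$
We also have
$$\sum_{j,k}\pi_{jk}=\operatorname{Tr}\Pi^2\le\operatorname{Tr}\Pi=\mathsf I.\tag{3.2}$$

Bounding $w$ by its maximum is wasteful when $c>2$, because a positive operator cannot put all its weight off the diagonal. We use positivity through the inequality
$$\sum_{j,k}\cos\Big(s\log\frac jk\Big)\pi_{jk}=\operatorname{Tr}\big(\Pi\,N^{is}\Pi N^{-is}\big)\ge0,\qquad s\in\mathbb R.\tag{3.3}$$
It holds because the trace of a product of two positive operators is nonnegative. As in Delsarte's linear programming method [15], we now look for a cosine majorant of $w$.

### 3.1.1 A cosine majorant

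**Lemma 3.1.2.** *Let $c>2$ and $W=\frac{c^2}{4(c-1)}$. Define $x_*>0$ by $\cosh x_*=c-2/c$. Then $w(x_*)=W>1$, and for all real $x$,*
$$w(x)\le\frac{W+1}2-\frac{W-1}2\cos\frac{\pi x}{x_*}.$$

*Proof.* Direct expansion gives
$$w=W-(W-1)R^2,\qquad R(x)=\frac c{c-2}\cdot\frac{\cosh x_*-\cosh x}{c+\cosh x}.$$
The function $R$ is even and decreases on $[0,\infty)$, with $R(0)=1$ and $R(x_*)=0$. The claim is equivalent to
$$|R(x)|\ge\Big|\cos\frac{\pi x}{2x_*}\Big|.\tag{3.4}$$

*The interval $[0,x_*]$.* Put $m=c-1$ and $\zeta=1+\cosh x$. Then
$$1-R=\frac{2m}{c-2}\,\frac{\zeta-2}{\zeta+m},\qquad1+R=\frac2{c-2}\,\frac{cm-\zeta}{\zeta+m},\qquad(\zeta')^2=\zeta(\zeta-2).$$
For $\vartheta=\arccos R$, it follows that $(\vartheta')^2=(R')^2/(1-R^2)$ is a positive constant times
$$\frac{\zeta}{(\zeta+m)^2(cm-\zeta)}.$$
The derivative of this expression in $\zeta$ has the sign of $2\zeta^2-cm(\zeta-m)$.

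That quantity is positive if $\zeta\le m$. If $\zeta>m$, the condition $x\le x_*$ means $\zeta\le m+2m/c$, so $cm(\zeta-m)\le2m^2<2\zeta^2$.

Thus $\vartheta$ is increasing and convex on $[0,x_*]$. Its endpoint values are $0$ and $\pi/2$, so $\vartheta(x)\le\pi x/(2x_*)$. This proves (3.4) on $[0,x_*]$.

*The interval $[x_*,\infty)$.* Let $0\le t\le x_*$, and put $y=\cosh x_*$ and $y_\pm=\cosh(x_*\pm t)$. Then $y_++y_-=2y\cosh t$ and $y_+y_-=y^2+\cosh^2t-1$. Since $y<c$,
$$2(c+y_+)(c+y_-)-(c+y)(2c+y_++y_-)=2(\cosh t-1)\big(\cosh t+1+y(c-y)\big)\ge0 .$$
This says that $R(x_*+t)\le-R(x_*-t)$. The right side of (3.4) is symmetric about $x_*$, so (3.4) extends to $[x_*,2x_*]$. For $x\ge2x_*$ we have $R(x)\le R(2x_*)\le-1$. ∎

### 3.1.2 Proof of Theorem 3.1.1

*Case $c\le2$.* This is the range $2-\sqrt3\le\eta\le2+\sqrt3$. For $y\ge1$,
$$(c+y)^2-(1+c)(1+cy)=(y-1)(y-c^2+c+1)\ge0 .$$
Hence $w\le1$, and (3.1)–(3.2) give $\mathsf D\le\mathsf I/2$. A single degree in (2.9) gives the ratio $\tau/2$, and we let $\tau\to1$.

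*Case $c>2$.* Insert Lemma 3.1.2 into (3.1). By (3.3) with $s=\pi/x_*$, and then (3.2),
$$\mathsf D\le\frac{W+1}4\,\mathsf I=C(\eta)\,\mathsf I .$$
For sharpness, take $m_j=m_k=\frac12$ in (2.9). The ratio is $\frac\tau4\big(1+w(\log\frac jk)\big)$. Let $j/k\to e^{x_*}$ and $\tau\to1$.

*Case $\eta=0$.* Take $m_1=m_j=\frac12$. Then (2.8) gives $\mathsf D\ge\tau^2j/8$ and $\mathsf I=\tau$. Let $j\to\infty$.

Finally, for $c>2$ the condition $C(\eta)\le1$ reads $c^2-12c+12\le0$, that is, $c\le6+2\sqrt6$. ∎

## 3.2 The Reverse Bound

Making a feature small compared with the ridge trivially makes $\mathsf D/\mathsf I$ small. For stochastic samplers the reverse bound fails even when this is excluded.

**Theorem 3.2.1.** *Let $\sigma=0$.*

*(i) If $\eta>0$, the infimum of $\mathsf D/\mathsf I$ over single gradient features of unit $L^2(\mu)$ norm is zero, for every $d$ and $\lambda$.*

*(ii) If $\eta=0$ and the features are orthonormal gradient fields, then $\mathsf D\ge\mathsf I/(2+2\lambda)$.*

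*Proof.* (i) Put mass $m_k=1/\ell$ on each of $k=2,4,\dots,2^\ell$. By (2.9) and (3.1),
$$\frac{\mathsf D}{\mathsf I}\le\frac1{2\ell}\sum_{i\in\mathbb Z}w(i\log2).$$
The series converges because $w$ decays exponentially. Let $\ell\to\infty$.

(ii) At $\eta=0$ the symmetrized weight in (2.8) is $\frac12(j/k+k/j)\ge1$, so $2\mathsf D\ge\operatorname{Tr}\Pi^2$. The assumptions make $(1+\lambda)\Pi$ a projection, so $\operatorname{Tr}\Pi^2=\mathsf I/(1+\lambda)$. ∎

Together with Theorem 3.1.1, this shows that no sampler gives $\mathsf D\asymp\mathsf I$ uniformly over features.

## 3.3 The Noised Influence

**Theorem 3.3.1.** *Let $\sigma>0$. For $\eta>0$ and every feature map,*
$$\mathsf D\le\frac{(1+\eta)^2}{8\eta}\,\mathsf I^+ .$$
*For $0<\eta\le1$ the constant is optimal, for every $d$ and $\lambda$. For $\eta=0$ no finite constant exists.*

*Proof.* In (2.8), use $(\eta j+k)^2\ge4\eta jk$ and
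$$\sum_j\pi_{jk}=\operatorname{Tr}(E_k\Pi^2)\le\operatorname{Tr}(E_k\Pi).$$
This proves the bound. For $\eta=1$, a single degree shows sharpness.

For $0<\eta<1$, take $m_k=\varepsilon$ and $m_j=1-\varepsilon$ with $j=\lceil k/\eta\rceil$. Keeping only the $(j,k)$ term of $\mathsf D$ gives
$$\frac{\mathsf D}{\mathsf I^+}\ge\frac\tau2\,\frac{\kappa^2jk}{(\eta j+k)^2}\,\frac{\varepsilon(1-\varepsilon)}{\varepsilon+(1-\varepsilon)r^{2(j-k)}}.$$
Let $k\to\infty$, then $\varepsilon\to0$ and $\tau\to1$. For $\eta=0$, use the same estimate with $k$ fixed and $j\to\infty$. ∎

## 3.4 A Bound at Every Sample Size

For DDPM, the variational bound on the likelihood [16] gives a cruder inequality that needs no limit. We record it for comparison with Section 4.2.

**Proposition 3.4.1.** *Let $\eta=1$ and $\sup_x\|\Phi(x)\|_{\rm op}\le\beta$. For all $n\ge2$, $d$, $T$ and $\sigma\ge0$,*
$$\mathcal D\le\frac{\beta^2}{2\lambda}\,\mathbb E\,\mathcal I^+ .$$

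*Proof.* In (2.1), change measure to the Ornstein–Uhlenbeck process started at $y$ and apply Jensen's inequality:
$$\log f_\theta(y)\ge\int_0^TP_t\big(2\,\delta u_t-|u_t|^2\big)(y)\,dt .$$
Take $\theta=\hat\theta$ and $y=y_i=r(x_i+\sigma z_i)$, and average over $z_i$ and $i$. By (1.1), the right side becomes $\int\hat\theta_t^\top(\hat G_t+2\lambda)\hat\theta_t\,dt$.

The point $y_i$ has law $\mu$ and is independent of $\hat\theta^{(i)}$, so $\mathbb E\log f_{\hat\theta^{(i)}}(y_i)\le0$. Hence
$$d\,\mathbb E\mathcal I^+\ge2\lambda\,\mathbb E\int_0^T|\hat\theta_t|^2dt .$$
Girsanov's theorem applied to (1.2) gives $d\,\mathcal D\le\beta^2\,\mathbb E\int_0^T|\hat\theta_t|^2dt$. ∎

# Chapter 4. Counterexamples and the Order Parameter $q$

## 4.1 Negative Influence

When $\sigma>0$, the model describes noised data, while $\mathcal I$ evaluates it at clean points. For non-linear features this mismatch can reverse the sign of the influence. Removing a training point then makes that point more likely, on average.

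A **random features denoiser** of width $M$ has the $dM$ features $e_i\,\varrho(w_a\cdot x)$, where $\varrho$ is the activation and $w_1,\dots,w_M$ are independent uniform unit vectors.

**Theorem 4.1.1.** *Fix $\sigma>0$.*

*(i) In dimension one there is a single feature such that $\mathsf I<0<\mathsf D$ for every $\eta\ge0$ and $\lambda>0$.*

*(ii) There is a smooth, compactly supported activation with the following property. If $d\to\infty$ and $M=o(d^{3/2})$, then with probability tending to one over the weights, the random features denoiser has $\mathsf I<0<\mathsf D$ for every $\eta\ge0$ and $\lambda>0$.*

*Proof.* We saw in (2.8) that $\mathsf D>0$, so only the sign of $\mathsf I$ is at issue.

(i) Take $g=(h_{k-1}+h_{k+1})/\sqrt2$. By (2.7) and (A.3),
$$\mathsf I=\frac\tau2\,r^{2k}\Big[1+r^4-\frac{\kappa\sqrt{k(k+2)}}{\eta(k+2)+k}\cdot\frac{1-r^2}2\sqrt{(k+1)(k+2)}\Big].$$
The bracket is at most $2-(1-r^2)k/2$ for every $\eta$. Choose $k>4/(1-r^2)$, then cut off $g$ as in Section 2.4. The sign does not depend on $\lambda$, because $K$ is a positive scalar.

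(ii) **Choice of the activation.** Write $\varrho_t=P_t\varrho$. For a scalar standard Gaussian $g$, put
$$Q(\varrho)=r^2\int_0^\infty\kappa e^{-\kappa t}\,\mathbb E\big[\varrho_{\eta t}(rg)\,\varrho_{t+t_0}(g)\big]\,dt .$$
This quadratic form is bounded on $L^2$, uniformly in $\eta$. For $\varrho=(h_\ell+h_{\ell+2})/\sqrt2$, formula (A.3) gives
$$Q=\frac{r^{2\ell+2}}2\Big[\frac1{\ell+1}+\frac{r^4}{\ell+3}-\frac{(1-r^2)\,\kappa\sqrt{(\ell+1)(\ell+2)}}{2\big(\eta(\ell+3)+\ell+1\big)}\Big].$$
For $\ell\ge3$ the bracket is at most $\frac2{\ell+1}-\frac{1-r^2}3$. Fix $\ell$ so that this is negative.

Smooth compactly supported functions orthogonal to $h_0,h_1,h_2$ are dense in the orthogonal complement of these three polynomials. We can therefore choose such a $\varrho$, of unit norm, with $\sup_\eta Q(\varrho)<0$.

**The Gram matrix.** We have $G=\mathbb I_d\otimes\Gamma$, where $\Gamma_{ab}=\mathbb E[\varrho(w_a\cdot x)\varrho(w_b\cdot x)]$. Here $\Gamma_{aa}=1$ and $|\Gamma_{ab}|\le|w_a\cdot w_b|^3$. Thus
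$$\mathbb E\|\Gamma-\mathbb I\|_{\rm HS}^2\le15M^2/d^3\to0 .$$

**The influence.** Group the entries of $\psi$ that belong to neuron $a$ into a vector $\psi_a\in\mathbb R^d$. By (A.1),
$$P_t\psi_a(x)=e^{-t}\big[x\,\varrho_t(w_a\cdot x)-w_a\,\varrho_t'(w_a\cdot x)\big].$$
By (2.4),
$$\mathsf I=\sum_{a,b}\big[(\Gamma+\lambda)^{-1}\big]_{ab}H_{ab},\qquad H_{ab}=\kappa\int_0^\infty\mathbb E\big[P_{\eta t}\psi_a(rx)\cdot P_{t+t_0}\psi_b(x)\big]\,dt .$$
Since $\varrho$ and $\varrho'$ are bounded, $|H_{ab}|\le Cd$. Since $\mathbb E[\,|x|^2\mid w_a\cdot x]=d-1+(w_a\cdot x)^2$, we also have $H_{aa}=d\,Q(\varrho)+O(1)$.

If $\|\Gamma-\mathbb I\|_{\rm HS}\le\frac12$, then
$$\big\|(1+\lambda)(\Gamma+\lambda)^{-1}-\mathbb I\big\|_{\rm HS}\le2\|\Gamma-\mathbb I\|_{\rm HS}.$$
The Cauchy–Schwarz inequality now gives
$$\frac{(1+\lambda)\,\mathsf I}{Md}=Q(\varrho)+O\big(d^{-1}+\|\Gamma-\mathbb I\|_{\rm HS}\big),$$
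uniformly in $\eta$ and $\lambda$. The right side is negative with probability tending to one. ∎

By Remark 2.3.2, part (i) gives $\mathcal I<0<\mathcal D$ with probability tending to one in the regime of [1, Conjecture 1], namely $\sigma>0$ and $n/d\to\alpha\in(0,\infty)$. That conjecture therefore does not extend to all feature denoisers under any of the samplers (1.2).

## 4.2 Vanishing Influence and Diverging $\mathcal D$

In the preceding examples, both quantities tend to zero. For the ODE sampler the separation can be much stronger, and a comparison of two independently trained models does not detect it either.

**Theorem 4.2.1.** *Let $\eta=0$, fix $\sigma\ge0$ and $\lambda>0$, and let $n/d\to\alpha\in(0,\infty)$. Use on each pixel the bounded feature*
$$\phi(y)=\tfrac12+\sin\omega y,\qquad\omega=n^{3/4}.$$
*There are constants $c_0,C>0$ such that, for large $n$,*
$$\mathbb E|\mathcal I|+\mathbb E|\mathcal I^+|\le Cn^{-1/4},\qquad\mathcal D\ge c_0\,n^{1/4}.$$
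*Moreover, $q\to1$.*

*Proof.* By the factorization in Remark 2.3.2, we may work on one pixel. Constants here do not depend on $\omega$.

Let $\varphi_s$ be the flow of $\dot y=\phi(y)$. Then $Y_T=\varphi_s(Y_0)$, where $s=\int_0^T\hat\theta_t\,dt$, and (2.1) becomes
$$\log f(y)=\int_0^s\psi(\varphi_{-u}(y))\,du .\tag{4.1}$$

**The flow time.** By (A.1),
$$|P_t\psi(x)|\le\tfrac32\big(e^{-t}|x|+e^{-2t}/v_t\big).$$
Both functions of $t$ on the right are integrable. Since $\phi^2\le9/4$, equations (1.1) and (2.5) give
$$\|s\|_{L^2}\le Cn^{-1/2},\qquad\|s-s^{(i)}\|_{L^2}\le C/n .$$
Using also $\|\hat G_t-G\|_{L^2}\le Cn^{-1/2}$, we get
$$s=\frac1{n(G+\lambda)}\sum_i\Psi(x_i)+O_{L^1}(1/n),\qquad\Psi=\int_0^TP_{t+t_0}\psi\,dt .$$
The function $\Psi$ is centred, $|\Psi(x)|\le C(1+|x|)$, and $\mathbb E[x\Psi(x)]=r(1-e^{-T})/2$. Its variance is therefore bounded below and its fourth moment is bounded above. By the Paley–Zygmund inequality, there is $c_1>0$ such that, for large $n$,
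$$\mathbb P\big(c_1n^{-1/2}\le|s|\le1\big)\ge c_1.\tag{4.2}$$

**The influence.** We have $|\psi(y)|\le\frac32|y|+\omega$ and $|\varphi_u(y)-y|\le\frac32|u|$. By (4.1), with $y_i$ and $\Delta_i$ as in the proof of Theorem 2.3.1,
$$|\Delta_i|\le C\,|s-s^{(i)}|\,\big(\omega+|y_i|+|s|+|s^{(i)}|\big).$$
Thus $\mathbb E|\Delta_i|\le C\omega/n=Cn^{-1/4}$, for both the clean and the noised influence.

**The divergence.** For $z\sim\mu$, equation (4.1) gives
$$d_{\rm KL}[f\mu\,\|\,\mu]=\mathbb E_z\int_0^s\psi(\varphi_u(z))\,du=-\mathbb E_z\int_0^{\omega s}\cos\vartheta_u\,du+O(|s|+s^2).$$
Here $\vartheta$ solves $\dot\vartheta=\frac12+\sin\vartheta$ on the circle, with $\vartheta_0=\omega z\bmod2\pi$.

This flow has two fixed points. From any other point, $\cos\vartheta_u\to\mp\sqrt3/2$ as $u\to\pm\infty$. The density of $\vartheta_0$ is bounded uniformly in $\omega\ge1$. By dominated convergence, the main term is at least $\omega|s|/2$ once $\omega|s|$ exceeds an absolute constant.

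On the event in (4.2), the divergence is therefore at least $c_1n^{1/4}/4$ for large $n$. It is always nonnegative, so $\mathcal D\ge c_1^2n^{1/4}/4$.

**The overlap.** In dimension $d$, each model sends a seed $z$ to $(z+e)/r$, where $\mathbb E|e|^2\le Cd/n$. Thus $|e|/|z|\to0$ in probability for both models. The cosine between their outputs tends to one in probability, and hence in expectation. ∎

If the same trained denoiser is sampled with DDPM, Proposition 3.4.1 gives $\mathcal D\le\frac9{8\lambda}\,\mathbb E\mathcal I^+$ for every $n\ge2$ and $d$.

# Chapter 5. Conclusion

For feature denoisers on Gaussian data, the inequality $\mathcal D\le\mathcal I$ depends on the sampler and on the point where the influence is evaluated. At zero final noise and large sample size, it holds for all features precisely when $\eta+1/\eta\le12+4\sqrt6$. At positive final noise it can fail under every sampler, and noising the evaluation point restores an upper bound for stochastic samplers. For the ODE sampler, even $\mathcal I\to0$ and $q\to1$ together do not keep $\mathcal D$ bounded.

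### On the choice of framework

We assume isotropic Gaussian data, a separate readout at each noise level, exact averaging over the training noise, and continuous-time sampling.

The sharp upper bounds take $n\to\infty$ with the dimension and the features fixed. Remark 2.3.2 shows that the constants cannot be smaller in the thermodynamic limit, but we have not proved that they suffice there. The random features result also takes $n\to\infty$ first, and its activation is chosen according to $\sigma$.

### Future directions

Two cases remain open: the best constant in Theorem 3.3.1 for $\eta>1$, and dense random features with a standard activation when $n$, $d$ and $M$ are all proportional.

# Appendix A. Gaussian Calculus

In $L^2(\mu)$, the operator $\delta$ is the adjoint of $\nabla$. We have $N=\delta\nabla$ and $P_t=e^{-tN}$. Hence $\nabla N^{-1/2}$ maps centred functions isometrically onto gradient fields.

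Differentiating the definition of $P_t$, taking adjoints, and integrating by parts give, respectively,
$$\nabla P_t=e^{-t}P_t\nabla,\qquad P_t\delta=e^{-t}\delta P_t,\qquad|\nabla P_tf|\le\frac{e^{-t}}{v_t}\|f\|_\infty.\tag{A.1}$$

If $|\nabla f(x)|\le C(1+|x|)$, the first identity and the invariance of $\mu$ imply
$$|P_tf(x)-\mathbb E_\mu f|\le C'e^{-t}(1+|x|^2).\tag{A.2}$$

In one variable, $e^{sx-s^2/2}=\sum_ks^kh_k(x)/\sqrt{k!}$. Compare coefficients in
$$e^{srx-s^2/2}=e^{(sr)x-(sr)^2/2}\,e^{-(1-r^2)s^2/2}.$$
This shows that $h_k(r\,\cdot)$ is orthogonal to all higher degrees, and that
$$\langle h_k(r\,\cdot),h_k\rangle=r^k,\qquad\langle h_{k+2}(r\,\cdot),h_k\rangle=-\frac{1-r^2}2\,r^k\sqrt{(k+1)(k+2)}.\tag{A.3}$$
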